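\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,geometry,setspace,natbib,hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\one}{\mathbf{1}}

\title{When Dominant Strategies Force Sealed Bids:\\ A Converse to the Revelation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\onehalfspacing

\begin{abstract}
A gradual mechanism \citep{CW2022} collects private information in boundedly many stages, without chance moves, and controls what each agent hears along the way. Call it sealed if every message either tells its recipient that her answers no longer matter or tells her nothing beyond what follows from their mattering. For two classes of Groves rules with a continuum of types, we prove that three properties are equivalent: truth-telling is dominant, the mechanism is sealed, and every strategy is outcome-equivalent to a truthful one. The direct mechanism is thus the only dominant-strategy gradual mechanism, up to duplicate strategies. The first class consists of decisions among finitely many alternatives with a fixed tie-breaking order. It includes all affine maximizers with positive weights on unrestricted valuations, and the two-bidder combinatorial Vickrey auction with strictly increasing valuations. The second consists of Vickrey auctions of divisible goods among three or more bidders with strictly concave valuations satisfying an Inada condition (differentiable for one good, analytic for several). The equivalence fails for one indivisible object and three or more bidders, where losing bids can be safely disclosed.
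\end{abstract}
\setcounter{page}{0}
\thispagestyle{empty}
\end{titlepage}

\onehalfspacing

\section{Introduction}

Dynamic mechanisms let a designer choose each question in the light of earlier answers. This can make incentives easier to see \citep{Li2017}, keep irrelevant information private \citep{Haupt2022}, and spare bidders from describing their entire valuations \citep{Ausubel2004,Ausubel2006}. But a question that depends on what others have said is also a message about them, and its recipient can react to it. Dynamic implementations of strategy-proof rules therefore often make truth-telling only an ex post equilibrium. In the ascending auction of \citet{Ausubel2004}, for example, dominance is obtained by giving bidders no information about the bidding.

\citet{CW2022} make such messages an explicit object of design. In a gradual mechanism, an administrator repeatedly and privately asks agents to narrow down their types. An agent's information flow records, at each of her decisions, what she has reported and what she has heard. Chew and Wang show that information flows characterize behavioral equivalence in the sense of \citet{Battigalli2020}. They leave open how a flow should be managed, and which changes to it preserve implementation.

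We answer these questions for dominant strategies and two central classes of the rules of \citet{Vickrey1961}, \citet{Clarke1971} and \citet{Groves1973}. One way of managing information is always safe:

\begin{quote}
Before play, the administrator fixes a questionnaire for each agent. A question may depend on that agent's own earlier answers and on nothing else. The administrator works through the questionnaires in any order and gives no other news. An agent's questionnaire may be abandoned once her remaining answers cannot change the outcome. From then on she may be told anything.
\end{quote}

We call such a mechanism \textit{sealed}. It amounts to collecting sealed bids and reading only part of each. Our main result is that nothing else is safe in the following environments.
\begin{enumerate}
\item \textit{Public decisions} among finitely many alternatives, with ties broken in a fixed order. These include every affine maximizer with positive weights on unrestricted valuations, with any Groves payments. They also include the pivot rule on any open convex domain symmetric about zero, and the two-bidder combinatorial Vickrey auction with strictly increasing valuations.
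\item \textit{Vickrey auctions of divisible goods} among three or more bidders. Valuations are strictly concave, have infinite marginal value at zero, and are differentiable if there is one good and analytic if there are several.
\end{enumerate}
In these environments, truth-telling is dominant if and only if the mechanism is sealed, and if and only if every strategy is outcome-equivalent to a truthful one.

This is a converse to the revelation principle. That principle says that the direct mechanism suffices. Here every dominant-strategy gradual mechanism \textit{is} the direct mechanism once duplicate strategies are identified. Whereas \citet{Green1977}, \citet{Holmstrom1979} and \citet{Roberts1979} show that dominance determines the form of the outcome function, our result shows that it also determines the game. In particular, no agent can be steered toward the relevant part of her valuation by news about the others.

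The proof rests on a criterion that is necessary and sufficient for every dominant-strategy gradual mechanism of a strategy-proof rule to be sealed. Fix two types of an agent, and consider the profiles of her rivals at which the choice between these types changes the outcome. Certain pairs of such profiles cannot be distinguished for her without tempting a rival to lie. The criterion is that these pairs connect the whole set. It can fail when a bidder may be left with nothing. With one indivisible object, an arriving bidder can be shown every earlier bid except the highest. With two or more objects and a domain containing the additive valuations, she can be shown nothing before her first answer, apart from news about profiles with ties.

The closest earlier work is of two kinds. \citet{WZ2025} characterize dominance in a given gradual mechanism through a reaction-proofness condition and through transformations that split information sets, and \citet{MZ2022} give sufficient conditions for dominance in menu mechanisms. The first part of our Proposition~\ref{prop:criterion} is the reaction-proofness idea applied to a single recipient. Our contribution is to solve the resulting constraints and so describe all dominant-strategy mechanisms for a rule. Second, \citet{Rubinstein2021} and \citet{DRV2022} show that dominance can require exponentially more communication than ex post equilibrium (see also \citealp{Qiu2026}). \citet{DRV2022} also prove that dominant-strategy auctions for general combinatorial valuations are ``semi-simultaneous.'' Their Lemma~2.3, on equal payments for equal alternatives, is a precursor of our envy argument. They assume that all messages are public and leave private channels for future research. We allow private messages and obtain an exact characterization.

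\section{Dominance in Dynamic Implementation}

Let $N$ be a set of $n\geq 2$ agents and $X$ a set of outcomes. Agent $i$ has a type $\theta_i\in\Theta_i$ and a utility $u_i(x,\theta_i)$. We write $\Theta=\prod_i\Theta_i$. Throughout, the social choice function $f:\Theta\to X$ is strategy-proof:
\[
u_i(f(\theta),\theta_i)\geq u_i(f(\theta_i',\theta_{-i}),\theta_i)\quad\mbox{for all } i,\ \theta,\ \theta_i'.
\]

As in \citet{CW2022}, game forms have perfect recall, bounded length and no chance moves. Agents may move simultaneously, and action sets may be infinite. We write $h$ for a history, $\bh_i$ for an information set of agent $i$, $s_i$ for a strategy, and $\mathcal{X}(s)$ for the outcome of a strategy profile $s$.

\begin{definition}
A \textbf{gradual mechanism} for $f$ is a game form whose actions are sets of types, with the following properties. Let $\Theta_i(h)$ be the last action of agent $i$ in $h$, or $\Theta_i$ if she has not moved, and let $\Theta(h)=\prod_i\Theta_i(h)$.
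\begin{enumerate}
\item Whenever $i$ moves at $h$, her actions partition $\Theta_i(h)$ into non-empty sets.
\item The outcome at a terminal history $z$ equals $f(\theta)$ for every $\theta\in\Theta(z)$.
\end{enumerate}
\end{definition}

A strategy is \textit{truthful} for $\theta_i$ if it chooses the action containing $\theta_i$ whenever there is one. Two strategies $s_i,s_i'$ are \textit{outcome-equivalent} if $\mathcal{X}(s_i,s_{-i})=\mathcal{X}(s_i',s_{-i})$ for all $s_{-i}$.

\begin{definition}
A gradual mechanism is \textbf{dominant} if, for every $i$ and $\theta_i$, the strategies truthful for $\theta_i$ maximize $u_i(\mathcal{X}(\cdot,s_{-i}),\theta_i)$ for every $s_{-i}$. It is \textbf{strategically equivalent to the direct mechanism} if every strategy is outcome-equivalent to a strategy that is truthful for some type.
\end{definition}

The second property implies that identifying duplicate strategies leaves the reduced normal form of the direct mechanism, which is equivalence in the sense of \citet{Thompson1952}. It also implies dominance: replace all strategies by truthful ones and use strategy-proofness. Restricting attention to gradual mechanisms is the usual normalization.\footnote{Take any game form as above that implements $f$ in pure dominant strategies. Delete the histories that no type profile reaches, and label each action by the types that take it. The result is a gradual mechanism, and it is dominant because pruning only removes strategies. See \citet{Li2017}, \citet{Bade2017}, \citet{Akbarpour2020} and \citet{Mackenzie2020}.}

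\section{Sealed Information Flows}

The truthful play of $\theta$ passes through exactly those histories $h$ with $\theta\in\Theta(h)$. By perfect recall, $\Theta_j(h)$ is the same for all $h$ in an information set $\bh_j$, and we denote it by $\Theta_j(\bh_j)$. What agent $j$ has heard there is $\Theta_{-j}(\bh_j)=\bigcup_{h\in\bh_j}\Theta_{-j}(h)$. These pairs of sets make up her \textit{information flow}.

We call the other agents her \textit{rivals} and write $y\in\Theta_{-j}$ for their types. We say that $y$ \textit{belongs to} $\bh_j$ if $y\in\Theta_{-j}(\bh_j)$. Two consequences of the definitions will be used repeatedly. First, the truthful play of $(t,y)$ meets $\bh_j$ if and only if $t\in\Theta_j(\bh_j)$ and $y$ belongs to $\bh_j$. Second, precedence orders the information sets of $j$ as a forest, along which both $\Theta_j(\cdot)$ and $\Theta_{-j}(\cdot)$ shrink. Its roots are her \textit{initial} information sets, and two of her information sets met by the same play are comparable.

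The \textit{influence set} of $B\subseteq\Theta_j$ is
\[
I_j(B)=\{y\in\Theta_{-j}: f(\cdot,y)\mbox{ is not constant on }B\}.
\]
We abbreviate $I_j(\{t,t'\})$ to $I_j(t,t')$. An information set $\bh_j$ is \textit{live} if some profile in $I_j(\Theta_j(\bh_j))$ belongs to it. At any other information set, the agent knows that her remaining private information is irrelevant. Every predecessor of a live information set is live.

\begin{definition}
A gradual mechanism is \textbf{sealed} if $\Theta_{-j}(\bh_j)\supseteq I_j(\Theta_j(\bh_j))$ for every agent $j$ and every live information set $\bh_j$.
\end{definition}

An agent who conditions on her answers mattering thus learns nothing from the administrator. A sealed mechanism can still be dynamic. Under the pivot rule for a single project, for instance, the administrator may first ask who is in favor, stop if the answers are unanimous, and otherwise collect exact values without comment.

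\begin{proposition}\label{prop:sealed}
Every sealed gradual mechanism is strategically equivalent to the direct mechanism.
\end{proposition}

\begin{proof}
Given $s_j$, we construct sets $\Theta_j=B_0\supseteq B_1\supseteq\cdots\supseteq B_R$ and live information sets $\bh^1,\ldots,\bh^R$ of agent $j$, with $\Theta_j(\bh^r)=B_{r-1}$ and $B_r=s_j(\bh^r)$. Suppose that $B_r$ has been defined and that $I_j(B_r)\neq\varnothing$. Consider her information sets that immediately follow the action $B_r$ at $\bh^r$, or her initial ones if $r=0$. We claim that exactly one is live.

Take $y\in I_j(B_r)$ and $t\in B_r$. If $r\geq1$, then $y$ belongs to $\bh^r$ because the mechanism is sealed, so the truthful play of $(t,y)$ passes through the action $B_r$ at $\bh^r$. For any $r\geq 0$, agent $j$ must make a further move on this play, since $f(\cdot,y)$ is not constant on $B_r$. Her next information set is live. Two live candidates would both contain $y$ and would both be met by this play, although they are incomparable. This proves the claim, and we call the live candidate $\bh^{r+1}$.

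Since length is bounded, we reach $B_R$ with $I_j(B_R)=\varnothing$. Choose any $\tau_j\in B_R$. We show that
\begin{equation}\label{eq:reduction}
\mathcal{X}(s)=f(\tau_1,\ldots,\tau_n)\quad\mbox{for every strategy profile }s.
\end{equation}
Let $z$ be the terminal history of $s$. On this play, the live information sets of agent $j$ come first, and by induction they form an initial segment of $\bh^1,\ldots,\bh^R$. If she meets no others, then $\tau_j\in\Theta_j(z)$, and we set $\theta_j=\tau_j$. Otherwise, choose any $\theta_j\in\Theta_j(z)$, and let $h^j$ be the first history on the play at which she moves at an information set that is not live. Then $\theta_j,\tau_j\in\Theta_j(h^j)$, and $f$ does not depend on coordinate $j$ within $\Theta(h^j)$.

We have $\mathcal{X}(s)=f(\theta)$. Replace $\theta_j$ by $\tau_j$ for the agents of the second kind, one at a time, going from the latest $h^j$ to the earliest. When agent $j$ is treated, the current profile lies in $\Theta(h^j)$, because each agent $k$ already treated has $\tau_k\in\Theta_k(h^k)\subseteq\Theta_k(h^j)$. Hence no replacement changes the outcome, which proves \eqref{eq:reduction}.

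If a strategy is truthful for $t$, all its sets $B_r$ contain $t$, so we may choose $\tau_j=t$ for it. By \eqref{eq:reduction}, any $s_j$ is therefore outcome-equivalent to a strategy truthful for its own $\tau_j$.
\end{proof}

We next ask what dominance requires of a flow. An information set \textit{separates} $t$ from $t'$ if these types lie in different actions there. Two distinct information sets separating $t$ from $t'$ are incomparable, since at most one of the two types would survive the earlier one. No profile $y$ can therefore belong to both. If $y$ belongs to none, the truthful plays of $(t,y)$ and $(t',y)$ coincide. Consequently, each profile in $I_j(t,t')$ belongs to exactly one information set separating $t$ from $t'$.

\begin{definition}
Fix $j$ and $t,t'\in\Theta_j$. Two profiles $y,\tilde y\in\Theta_{-j}$ that agree outside the coordinate of one rival $i$ are \textbf{adjacent} if, possibly after exchanging $y$ with $\tilde y$, or $t$ with $t'$, or both,
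\begin{equation}\label{eq:envy}
u_i(f(t',\tilde y),y_i)>u_i(f(t,y),y_i).
\end{equation}
Two profiles are \textbf{linked} if they are equal or are joined by a finite chain of adjacent profiles.
\end{definition}

When \eqref{eq:envy} holds for either order of $t$ and $t'$, we say that type $y_i$ \textit{envies} type $\tilde y_i$. Adjacent profiles both lie in $I_j(t,t')$, since otherwise \eqref{eq:envy} would contradict strategy-proofness. Being linked is an equivalence relation, and we call its equivalence classes simply \textit{classes}.

\begin{proposition}\label{prop:criterion}
Let $f$ be any strategy-proof social choice function.
\begin{enumerate}
\item In a dominant gradual mechanism, linked profiles in $I_j(t,t')$ belong to the same information set separating $t$ from $t'$.
\item All dominant gradual mechanisms for $f$ are sealed if and only if, for all $j$, $t$ and $t'$, any two profiles in $I_j(t,t')$ are linked.
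\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, suppose that \eqref{eq:envy} holds and that $y$ and $\tilde y$ belong to different separating information sets $\bh_j$ and $\tilde\bh_j$. Let $j$ play truthfully for $t'$ at $\tilde\bh_j$ and its successors, and truthfully for $t$ elsewhere. Let each rival $k\neq i$ play truthfully for $y_k$. If $i$ is truthful for $y_i$, the outcome is $f(t,y)$, because the truthful play of $(t,y)$ avoids $\tilde\bh_j$. If he is truthful for $\tilde y_i$, the outcome is $f(t',\tilde y)$, because $t$ and $t'$ take the same actions before $\tilde\bh_j$. Type $y_i$ gains by lying, a contradiction.

For the second part, suppose first that the linking condition holds and that the mechanism is dominant. Let $\bh_j$ be live and put $B=\Theta_j(\bh_j)$. Take $y\in I_j(B)$ belonging to $\bh_j$, and any $\tilde y\in I_j(B)$.

There are $t,t'\in B$ with $y,\tilde y\in I_j(t,t')$. To see this, choose $t_1,t_2\in B$ with $f(t_1,y)\neq f(t_2,y)$. If this pair does not work, then $f(t_1,\tilde y)=f(t_2,\tilde y)$, and some $t_3\in B$ gives a different outcome at $\tilde y$. At $y$, type $t_3$ gives a different outcome from at least one of $t_1,t_2$, which yields the pair.

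The truthful play of $(t,y)$ meets $\bh_j$, where $t'$ is still possible. The information set separating $t$ from $t'$ on this play therefore equals or follows $\bh_j$. By the first part, $\tilde y$ belongs to it, and hence to $\bh_j$. The mechanism is sealed.

Conversely, suppose that some class $K$ is a proper subset of $I_j(t,t')$. Let all agents simultaneously report their exact types, except that $t$ and $t'$ share one action. If $j$ takes that action, tell her whether $y\in K$, and ask her to choose between $t$ and $t'$. This mechanism is not sealed. Truth-telling is dominant for $j$ by strategy-proofness. If a rival's lie leaves her final report unchanged, he does not gain, again by strategy-proofness. If it changes her final report, it moves the profile into or out of $K$. The two profiles are then not adjacent, so he does not gain in this case either.
\end{proof}

\section{Dominance and Strategic Equivalence}

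We now let utility be quasi-linear. A type is a valuation, and an outcome specifies an allocation and all payments. Valuations carry the supremum norm.

For the first environment, let $A$ be a finite set of alternatives. Let $D\neq\{0\}$ be a linear subspace of $\mathbb{R}^A$ containing no non-zero constant function; this normalizes the valuations. Fix $\gamma\in D$, and for $\theta\in D^n$ put
\[
W(\theta)=\max_{a\in A}\Big[\gamma(a)+\sum_k\theta_k(a)\Big].
\]
A \textit{Groves rule} chooses the first maximizer $a$ in a fixed order on $A$. It charges agent $i$ the amount $r_i(\theta_{-i})-\gamma(a)-\sum_{k\neq i}\theta_k(a)$ for some function $r_i$. The \textit{pivot rule} has $r_i(\theta_{-i})=W(0,\theta_{-i})$.

\begin{definition}\label{def:public}
A \textbf{public decision problem} is one of the following.
\begin{enumerate}
\item[(a)] Any Groves rule, with $\Theta_i=D$ for all $i$.
\item[(b)] The pivot rule, where each $\Theta_i$ is an open convex subset of $D$ with $0$ in its closure, and every type can be offset: for all $j$ and $\theta_j\in\Theta_j$, some $\theta_{-j}\in\Theta_{-j}$ satisfies $\gamma+\sum_k\theta_k=0$.
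\end{enumerate}
\end{definition}

Case (a) also covers affine maximizers with positive weights, since multiplying an agent's valuation and payment by her weight leaves her preferences unchanged. On unrestricted valuations with at least three alternatives, it thus covers every strategy-proof rule that is onto, apart from zero weights and other ways of breaking ties.\footnote{\citet{Roberts1979} shows that any such rule maximizes $\gamma+\sum_k w_k\theta_k$ for some $\gamma$ and some non-negative weights, not all zero. \citet{Holmstrom1979} shows that on convex type spaces only Groves payments make a welfare-maximizing rule strategy-proof. Our proofs use neither result.} Case (b) holds when $\gamma=0$ and the agents share an open convex domain symmetric about zero, which may be bounded. It also holds for the two-bidder combinatorial Vickrey auction with all strictly increasing valuations. There, an alternative is the bundle $S\subseteq M$ of bidder 1, and the rest goes to bidder 2. Writing the valuation of bidder 2 as $S\mapsto v_2(M\setminus S)-v_2(M)$ gives $\Theta_2=-\Theta_1$.

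\begin{definition}\label{def:divisible}
A \textbf{divisible-goods auction} has $n\geq3$ bidders and one unit of each of $L\geq1$ goods. Each type space consists of all functions $v:[0,1]^L\to\mathbb{R}$ such that:
\begin{enumerate}
\item $v$ is continuous, strictly concave and strictly increasing in each good, and $v(0)=0$;
\item the marginal value of good $l$ is infinite at every bundle $x$ with $x_l=0$;
\item on $(0,1)^L$, the function $v$ is differentiable if $L=1$ and real-analytic if $L\geq2$.
\end{enumerate}
The rule allocates the goods efficiently. It charges bidder $i$ the Vickrey payment $W(\theta_{-i})-\sum_{k\neq i}\theta_k(x_k)$, where $x_k$ is the bundle of bidder $k$ and $W$ is the maximal total value of the listed bidders.
\end{definition}

Our main result describes all dominant gradual mechanisms in both environments.

\begin{theorem}
Let $G$ be a gradual mechanism for a public decision problem or a divisible-goods auction. The following are equivalent:
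\begin{enumerate}
\item[(i)] $G$ is dominant;
\item[(ii)] $G$ is sealed;
\item[(iii)] $G$ is strategically equivalent to the direct mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sealed} shows that (ii) implies (iii), and we have seen that (iii) implies (i). By Proposition~\ref{prop:criterion}, it remains to fix $j$ and $t\neq t'$ and to show that $I_j(t,t')$ is a single class. Put
\[
\delta=t'-t,\qquad \Delta(y)=W(t',y)-W(t,y).
\]
By the normalizations, $\delta$ is not constant. Given a rival $i$ and the types $y_{-i}$ of the remaining rivals, let $U(w)$ and $U'(w)$ be the truthful payoffs of his type $w$ against $t$ and against $t'$. Strategy-proofness makes both functions $1$-Lipschitz. The form of the payments gives
\begin{equation}\label{eq:gap}
U'(w)-U(w)=\Delta(w,y_{-i})-c,
\end{equation}
where $c$ does not depend on $w$.

\ref{app:public} and \ref{app:divisible} construct, for the respective environments, a non-empty open set $\Omega\subseteq I_j(t,t')$ and a Lebesgue null set $C\subseteq\mathbb{R}$ with three properties.
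\begin{enumerate}
\item[(P1)] Any two profiles in $\Omega$ are linked.
\item[(P2)] If $\Delta(y)\notin C$, then $y\in\Omega$.
\item[(P3)] Every profile in $I_j(t,t')\setminus\Omega$ is linked to a profile $y$ at which $U(y_i)\neq U'(y_i)$ for some rival $i$.
\end{enumerate}
It therefore suffices to link a profile $y$ with $U(y_i)\neq U'(y_i)$ to a profile in $\Omega$.

There is $w^*\in\Theta_i$ with $\Delta(w^*,y_{-i})\neq\Delta(y)$. Under pivot or Vickrey payments this follows from \eqref{eq:gap}, because $U(w)$ and $U'(w)$ tend to zero as $w\to0$. In case (a) of Definition~\ref{def:public}, it follows because $\Delta(R\delta,y_{-i})=\max\delta$ and $\Delta(-R\delta,y_{-i})=\min\delta$ for large $R$.

Choose $\varepsilon>0$ smaller than both $|U'(y_i)-U(y_i)|$ and $|\Delta(w^*,y_{-i})-\Delta(y)|$, and such that $\Delta(y)\pm\varepsilon\notin C$. Move the type of $i$ along the segment from $y_i$ to $w^*$, and stop when $\Delta$ first differs from $\Delta(y)$ by $\varepsilon$. The final profile is in $\Omega$ by (P2). By \eqref{eq:gap}, $|U'-U|$ is at least some $\kappa>0$ along the way.

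Any two types $w,\tilde w$ along the way with $\|w-\tilde w\|<\kappa/2$ give adjacent profiles. Indeed, suppose by symmetry that $U'(w)>U(w)$. Type $w$ values the outcome that $\tilde w$ obtains against $t'$ at no less than
\[
U'(\tilde w)-\|w-\tilde w\|\geq U'(w)-2\|w-\tilde w\|>U(w).
\]
Finitely many such steps link $y$ to $\Omega$.
\end{proof}

The theorem reduces a condition on all joint reactions of the agents to a separate test on each message.\footnote{The bound on the length of play is used only in Proposition~\ref{prop:sealed}. The proof that (i) implies (ii) is unchanged if plays may be infinite, provided that every move follows a finite history and the truthful play of $\theta$ yields $f(\theta)$.} It also limits the privacy that any dominant mechanism can offer.

\begin{corollary}
Consider a dominant gradual mechanism for a public decision problem or a divisible-goods auction. For every agent and each of her types, there is a non-empty open set of rival profiles against which truthful play reveals her type exactly.
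\end{corollary}

\begin{proof}
Apply the construction in the proof of Proposition~\ref{prop:sealed} to a strategy truthful for $t$. Distinct types have a non-empty influence set, so $B_R=\{t\}$ and $R\geq1$. Take $t'\in B_{R-1}\setminus\{t\}$. Every profile in the open set $\Omega\subseteq I_j(t,t')$ belongs to $\bh^R$, where the agent reports $\{t\}$.
\end{proof}

\section{Limits of the Converse}

The restriction to three or more bidders in Definition~\ref{def:divisible} cannot be dropped. Take two bidders and one good. Let $t(x)=\sqrt{x}$, and obtain $t'$ by adding two small smooth bumps with compact supports in $(0,1/2)$ and $(1/2,1)$. The rival faces two convex payment schedules that agree near the quantity $1/2$. A type who buys less than $1/2$ does so under both schedules, and prefers his purchase to any quantity above $1/2$ under either schedule. The symmetric statement holds on the other side. Both sides meet the influence set, and no envy crosses between them. By Proposition~\ref{prop:criterion}, some dominant mechanism is not sealed.

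A different exception arises when a bidder can be left with nothing. Consider the Vickrey auction of a finite set $M$ of indivisible objects. Valuations are strictly increasing in the bundle and vanish at the empty bundle.

For one object, define the \textit{proxy auction} as follows. Bidders report their values once each, in a fixed order, and ties favor earlier bidders. Each bidder is shown who is leading and all earlier bids except that of the leader. This is a one-bid version of the disclosure rule used on eBay \citep{Roth2002}.

\begin{proposition}\label{prop:objects}
Let $G$ be a dominant gradual mechanism for the Vickrey auction of $M$, with any number of bidders and any way of breaking ties. Fix a bidder $j$.
\begin{enumerate}
\item Suppose that all strictly increasing valuations are possible. Let $y$ and $\tilde y$ differ only in the type of rival $i$, and suppose that at both profiles his truthful payoff depends on whether $j$ has type $t$ or $t'$. Then $y$ and $\tilde y$ belong to the same information set separating $t$ from $t'$.
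\item Suppose that $|M|\geq2$ and that every type space contains all additive valuations with positive values. Then all profiles at which the rivals' values for the first object are distinct belong to one initial information set of $j$.
\item Suppose that $|M|=1$ and that all positive values are possible. Two profiles that have the same unique highest rival, and differ only in his value, belong to the same initial information set of $j$.
\end{enumerate}
The proxy auction attains the third bound for its last bidder. It is dominant, and it is not sealed when $n\geq3$.
\end{proposition}

The proof is in \ref{app:objects}. The second and third parts show that the disclosure familiar from single-object auctions does not survive the addition of a second object, even when values are additive.

\section{Future Work}

For auctions of indivisible objects with three or more bidders, Proposition~\ref{prop:objects} bounds the safe information flows but does not describe them all. A full description must account for relays: a bidder who can no longer win may be given news and may pass it on through a losing bid.

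Our results also assume a continuum of types, exact implementation and no chance moves. Proposition~\ref{prop:criterion} applies to finite type spaces and to rules without transfers. It would be useful to evaluate its criterion for discrete bid grids and for matching rules, and to learn how much feedback becomes available when dominance is required only approximately.

\newpage
\singlespacing

\newpage
\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\onehalfspacing

\section{Public Decisions}\label{app:public}

We keep the notation of the proof of the Theorem. For $y\in\Theta_{-j}$, the function $\phi_y(\lambda)=W(t+\lambda\delta,y)$ is convex and piecewise linear on $\mathbb{R}$. Its right derivative at $0$ and its left derivative at $1$ are
\begin{align*}
\alpha(y)&=\max\{\delta(a): a\mbox{ is a maximizer at }(t,y)\},\\
\beta(y)&=\min\{\delta(a): a\mbox{ is a maximizer at }(t',y)\}.
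\end{align*}
Convexity gives $\alpha(y)\leq\Delta(y)\leq\beta(y)$. Define
\[
\Omega=\{y\in\Theta_{-j}:\alpha(y)<\beta(y)\},\qquad C=\delta(A).
\]
Equivalently, $y\in\Omega$ if and only if $\phi_y$ is not affine on $[0,1]$, that is, $\phi_y(0)+\phi_y(1)>2\phi_y(1/2)$. Hence $\Omega$ is open. On $\Omega$, the alternatives chosen under $t$ and $t'$ differ, so $\Omega\subseteq I_j(t,t')$. Outside $\Omega$ we have $\Delta(y)=\alpha(y)\in C$, which is (P2).

\medskip\noindent\textit{Step 1: $\Omega$ is non-empty and connected.}
The type $m=(t+t')/2$ can be offset, so some $y^0\in\Theta_{-j}$ satisfies $\gamma+m+\sum_ky_k^0=0$. The function $\phi_{y^0}(1/2+\lambda)=\max_a\lambda\delta(a)$ has a kink at $\lambda=0$, because $\delta$ is not constant. Thus $y^0\in\Omega$.

Take $y\in\Omega$ and $s\in(0,1]$, and put $y^s=y^0+s(y-y^0)$. Then
\[
\phi_{y^s}(1/2+\lambda)=\max_a\Big[\lambda\delta(a)+s\sum_k(y_k-y_k^0)(a)\Big]=s\,\phi_y(1/2+\lambda/s).
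\]
As $\lambda$ ranges over $[-1/2,1/2]$, the last argument ranges over an interval containing $[0,1]$. So $\phi_{y^s}$ is not affine on $[0,1]$, and $y^s\in\Omega$. The set $\Omega$ is therefore star-shaped about $y^0$.

\medskip\noindent\textit{Step 2: every $\bar y\in\Omega$ has a neighborhood contained in one class.}
Write $\alpha=\alpha(\bar y)$ and $\beta=\beta(\bar y)$. Since $A$ is finite, $\bar y$ has an open neighborhood $\mathcal{N}\subseteq\Theta_{-j}$ on which no new maximizers appear. On $\mathcal{N}$, every maximizer $a$ under $t$ has $\delta(a)\leq\alpha$, and every maximizer $b$ under $t'$ has $\delta(b)\geq\beta$.

Choose a small $r>0$, and then $\rho>0$ with $2\rho<r(\beta-\alpha)$, so that the box
\[
\mathcal{B}=\{y:\|y_k-\bar y_k\|<\rho\mbox{ for all }k\neq j\}
\]
lies in $\mathcal{N}$, as do the profiles $(\bar y_i\pm r\delta,y_{-i})$ for all rivals $i$ and all $y\in\mathcal{B}$.

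Fix a rival $i$, and fix the other coordinates $y_{-i}$ within the box. Exchanging $t$ and $t'$ replaces $(\delta,\alpha,\beta)$ by $(-\delta,-\beta,-\alpha)$ and preserves these choices. We may thus assume that $U'(\bar y_i)\geq U(\bar y_i)$. Let $v=\bar y_i+r\delta$. The alternative $a$ that type $v$ obtains against $t$ has $\delta(a)\leq\alpha$, so strategy-proofness for $\bar y_i$ gives
\[
U(v)\leq U(\bar y_i)+r\alpha.
\]
Now take any $w$ with $\|w-\bar y_i\|<\rho$, and let $b$ be the alternative that it obtains against $t'$. Type $v$ values that outcome at
\[
U'(w)+(\bar y_i-w)(b)+r\delta(b)\geq U'(\bar y_i)-2\rho+r\beta>U(v).
\]
All these profiles $(w,y_{-i})$ are therefore adjacent to $(v,y_{-i})$. Any two profiles in $\mathcal{B}$ that differ in one coordinate are linked, and so $\mathcal{B}$ lies in one class. Together with Step 1, this proves (P1).

\medskip\noindent\textit{Step 3: proof of (P3).}
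Let $y\in I_j(t,t')$, and let $a$ and $b$ be the alternatives chosen at $(t,y)$ and $(t',y)$. If $a=b$, then $j$ pays the same amount at both profiles. Some rival $i$ must then pay different amounts, so $U(y_i)\neq U'(y_i)$.

Suppose that $a\neq b$. We have
\[
\delta(a)\leq\alpha(y)\leq\beta(y)\leq\delta(b).
\]
If $\delta(a)=\delta(b)$, both alternatives are maximizers at both profiles, which contradicts the fixed tie-breaking order. Hence $\alpha(y)<\delta(b)$ or $\delta(a)<\beta(y)$. By symmetry between $t$ and $t'$, assume the former.

Take any rival $i$. If $U(y_i)\neq U'(y_i)$, we are done. Otherwise, let $v=y_i+r\delta$ with $r>0$ small. Since $W(t,v,y_{-i})=\phi_y(r)$, we have $U(v)=U(y_i)+r\alpha(y)$. Type $v$ values the outcome that $y_i$ obtains against $t'$ at $U'(y_i)+r\delta(b)>U(v)$. So $y$ is adjacent to $(v,y_{-i})$, and strategy-proofness gives $U'(v)>U(v)$. \qed

\section{Divisible Goods}\label{app:divisible}

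The type space of Definition~\ref{def:divisible} is convex. It is closed under positive scaling and under adding a non-negative multiple of $x\mapsto\sqrt{x_l}$. For $\lambda\gg0$, meaning that all coordinates are positive, it contains
\[
q_\lambda(x)=\sum_l\lambda_l\sqrt{x_l}.
\]
On the open cube, the gradient of each valuation is continuous, strictly positive and injective.

Among any two or more bidders, the efficient allocation is unique by strict concavity. It is interior, because a bidder without good $l$ has infinite marginal value for it, while any holder of that good has a finite marginal loss. It is therefore characterized by equality of the bidders' gradients. By the maximum theorem, allocations and payments are continuous in the valuations.

Let $O=\{\xi\in(0,1)^L:\nabla\delta(\xi)\neq0\}$. This set is open and non-empty. When $L\geq2$ it is also dense, because $\delta$ is analytic and not constant. For valuations $y$ of any non-empty group of rivals, let $\xi(y)$ be the bundle of $j$ when she has type $t$ and the goods are shared efficiently between her and that group. Extend $\Delta$ to such groups in the obvious way. There are two cases.
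\begin{enumerate}
\item[(D1)] If $\xi(y)\notin O$, the same allocation is efficient under $t'$, and $\Delta(y)=\delta(\xi(y))$.
\item[(D2)] If $\xi(y)\in O$, every member of the group receives different bundles under $t$ and $t'$.
\end{enumerate}
The first follows from the gradient conditions. For the second, suppose that one rival's bundle is unchanged. Then the common gradient is unchanged, and by injectivity so is every rival's bundle. The bundle of $j$ is then unchanged as well, and $\nabla t=\nabla t'$ there, a contradiction.

Define
\[
\Omega=\{y\in\Theta_{-j}:\xi(y)\in O\},\qquad C=\delta\big((0,1)^L\setminus O\big).
\]
The set $\Omega$ is open, and it lies in $I_j(t,t')$ by (D2). The critical values of a real function of class $C^L$ on an open subset of $\mathbb{R}^L$ form a null set \citep{Sard1942}, so $C$ is null. Property (P2) follows from (D1). So does (P3): outside $\Omega$, neither the allocation nor the payment of $j$ changes, so the outcome can change only through a rival's payment. It remains to show that $\Omega$ is non-empty and satisfies (P1).

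Call rival $i$ \textit{affected} at $y$ if his bundle or his payment differs between $(t,y)$ and $(t',y)$.

\medskip\noindent\textit{Step 1: local links.}
Suppose that $i$ is affected at $\bar y$. We claim that some type $v$ envies $\bar y_i$. If $U(\bar y_i)\neq U'(\bar y_i)$, take $v=\bar y_i$. Otherwise, his bundles $x$ and $x'$ under $t$ and $t'$ must differ. By symmetry, assume that $x_l'>x_l$ for some $l$. Define $v(\zeta)=\bar y_i(\zeta)+r\sqrt{\zeta_l}$ for $r>0$, and let $x^r$ be the bundle of $v$ against $t$. Strategy-proofness gives $U(v)\leq U(\bar y_i)+r\sqrt{x^r_l}$. Type $v$ values the outcome of $\bar y_i$ against $t'$ at $U'(\bar y_i)+r\sqrt{x_l'}$. Since $x^r\to x$ as $r\to0$, the claim holds for small $r$.

Envy is a strict inequality between continuous functions. Hence every $y$ near $\bar y$ is adjacent to $(v,y_{-i})$, with the same $v$. This has two consequences. A segment along which only the type of $i$ varies, and on which $i$ is always affected, lies in one class. Also, since all rivals are affected on $\Omega$, every point of $\Omega$ has a product neighborhood lying in one class. Every connected subset of $\Omega$ therefore lies in one class.

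\medskip\noindent\textit{Step 2: for each $\xi\in O$, the set $\Phi_\xi=\{y\in\Theta_{-j}:\xi(y)=\xi\}$ is non-empty and lies in one class.}
Put $p=\nabla t(\xi)$ and $\one=(1,\ldots,1)$. A profile $y$ is in $\Phi_\xi$ if and only if there are bundles $x_k\gg0$ with
\[
\sum_{k\neq j}x_k=\one-\xi\quad\mbox{and}\quad\nabla y_k(x_k)=p\mbox{ for all }k\neq j.
\]
For fixed bundles, the profiles satisfying these equations form a convex set. That set contains the profile $(q_{\lambda^k})_{k\neq j}$ with $\lambda^k_l=2p_l\sqrt{x_{kl}}$. This profile is continuous in the bundles, which themselves range over a non-empty convex set. So $\Phi_\xi$ is a non-empty path-connected subset of $\Omega$, and Step 1 applies.

\medskip\noindent\textit{Step 3: for any $\xi,\tilde\xi\in O$, the sets $\Phi_\xi$ and $\Phi_{\tilde\xi}$ lie in the same class.}
Fix a rival $i$, and give each of the $n-2\geq1$ remaining rivals the type $q_\lambda$. Let $Y_\lambda$ be the convex set of profiles obtained as the type of $i$ ranges over $\Theta_i$. We will choose $\lambda$ so that $Y_\lambda$ meets both sets and $i$ is affected throughout $Y_\lambda$.

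For $\zeta\in(0,1)^L$, define
\[
\Lambda_l(\zeta)=2\,\partial_lt(\zeta)\sqrt{\frac{1-\zeta_l}{n-2}}.
\]
At prices $p$, type $q_\lambda$ demands $(\lambda_l/2p_l)^2$ of good $l$. If $\lambda=\Lambda(\zeta)$, it follows that $j$ receives $\zeta$ in the economy without $i$. If $\lambda\ll\Lambda(\xi)$, then at the prices $\nabla t(\xi)$ a strictly positive bundle is left over. Some square-root type of $i$ demands exactly that bundle, so $Y_\lambda$ meets $\Phi_\xi$.

There is $\zeta\in O$ with
\begin{equation}\label{eq:small}
\Lambda(\zeta)\ll\Lambda(\xi)\quad\mbox{and}\quad\Lambda(\zeta)\ll\Lambda(\tilde\xi).
\end{equation}
If $L=1$, the function $\Lambda$ is strictly decreasing, and we take $\zeta\in O$ slightly above $\max\{\xi,\tilde\xi\}$. If $L\geq2$, concavity and monotonicity give $\partial_lt(\zeta)\leq t(\one)/\zeta_l$. Thus $\Lambda(\zeta)\to0$ as $\zeta\to\one$, and we use the density of $O$.

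Let $c(\lambda)=\Delta(q_\lambda,\ldots,q_\lambda)$, computed in the economy without $i$. This is the constant in \eqref{eq:gap} along $Y_\lambda$. In that economy, the $n-2$ identical rivals each receive some bundle $x$ under $t$ and some bundle $x'$ under $t'$. The envelope theorem gives
\[
\frac{\partial c}{\partial\lambda_l}=(n-2)\big(\sqrt{x_l'}-\sqrt{x_l}\big).
\]
At $\lambda=\Lambda(\zeta)$, we have $x\neq x'$ by (D2). So $c$ takes a non-degenerate interval of values on every ball around $\Lambda(\zeta)$. Since $C$ is null, \eqref{eq:small} allows us to choose $\lambda\gg0$ with $\lambda\ll\Lambda(\xi)$, $\lambda\ll\Lambda(\tilde\xi)$ and $c(\lambda)\notin C$.

Take any $y\in Y_\lambda$. If $\xi(y)\in O$, then $i$ is affected by (D2). Otherwise, (D1) and \eqref{eq:gap} give
\[
U'(y_i)-U(y_i)=\delta(\xi(y))-c(\lambda)\neq0,
\]
so he is affected again. By Step 1, $Y_\lambda$ lies in one class, and it meets both $\Phi_\xi$ and $\Phi_{\tilde\xi}$. As $\Omega$ is the union of the sets $\Phi_\xi$ over $\xi\in O$, this proves (P1). \qed

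\section{Indivisible Objects}\label{app:objects}

We prove Proposition~\ref{prop:objects}.

\medskip\noindent\textit{Part 1.}
Fix $y_{-i}$. Against $t$, rival $i$ receives a utility-maximizing bundle at the prices
\[
P(S)=W_{-i}(M)-W_{-i}(M\setminus S),
\]
where $W_{-i}(T)$ is the maximal value of $T$ to the other bidders. Let $P'$ be the corresponding schedule against $t'$. Both schedules are strictly increasing and vanish at the empty bundle, so both are possible types of $i$. They satisfy $U(P)=0$ and $U'(P')=0$.

By symmetry, assume that $U'(y_i)>U(y_i)$. The bundle $T$ that $y_i$ receives against $t'$ then has $P'(T)<P(T)$, so type $P$ envies $y_i$. If also $U'(\tilde y_i)>U(\tilde y_i)$, then $P$ envies $\tilde y_i$ as well, and the profiles are linked.

Otherwise, $\tilde y_i$ receives against $t$ a bundle $S$ with $P(S)<P'(S)$, so type $P'$ envies $\tilde y_i$. Note that $S\neq\varnothing$. Obtain $v$ from $P$ by raising the value of $S$ alone by $\varepsilon>0$, where $\varepsilon<P(T)-P'(T)$ is small enough that $v$ is strictly increasing. Against $t$, type $v$ receives $S$, so $P'$ envies $v$. Moreover, $U(v)=\varepsilon<v(T)-P'(T)$, so $v$ envies $y_i$. The profiles are again linked, and Proposition~\ref{prop:criterion} applies.

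\medskip\noindent\textit{Part 2.}
Profiles that are adjacent for any pair of types of $j$ belong to a common information set, and hence to a common initial one. Say that rival $i$ \textit{leads} on object $l$ if $y_i(\{l\})$ exceeds the corresponding value of every other rival.

We first show that the initial information set is unchanged when one rival's type, which leads on some object, is replaced by another that leads on some object. Suppose that $y_i$ leads on $l$. Let $t$ be additive, very small on $l$, and very large on all other objects. Against $t$, type $y_i$ receives $\{l\}$ and pays at most $y_i(\{l\})$. Let $v$ be additive and value each object above $y_i(\{l\})$. Against a sufficiently large additive $t'$, type $v$ receives nothing and pays nothing. So $v$ envies $y_i$. A single $v$ can be chosen for any two leading types, which proves the claim.

Now let $y$ and $\tilde y$ each have distinct values for object 1. Choose distinct numbers $\varepsilon_k>0$ below all these values. Starting from $y$, treat the rivals in decreasing order of their values for object 1. Replace the type of rival $k$ by an additive type that values object 1 at $\varepsilon_k$ and leads on object 2. Each rival leads on object 1 when his turn comes, so the initial information set never changes. Do the same starting from $\tilde y$.

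Next choose one additive profile $y^*$ with the following properties. Its values for object 1 are below every $\varepsilon_k$. Its values for object 2 exceed all those used so far, and they increase as $\varepsilon_k$ decreases. In both modified profiles, replace each type by $y_k^*$, in decreasing order of $\varepsilon_k$. Again each rival leads on object 1 just before his replacement and on object 2 just after it. Both sequences end at $y^*$, so $y$ and $\tilde y$ belong to the same initial information set.

\medskip\noindent\textit{Part 3.}
Take $t$ below both values of the highest rival, and $t'$ above both. At each profile, his payoff is positive against $t$ and zero against $t'$. By Part 1 the two profiles belong to a common information set, and hence to a common initial one.

\medskip\noindent\textit{The proxy auction.}
Fix a bidder $i$ and the strategies of the others. The earlier bids do not depend on his bid. As long as he leads, neither does anything shown to the later bidders. Consider the bids that the later bidders would make if he were always shown as the leader. Let $P$ be the maximum of these bids and the earlier ones.

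If he takes the lead, actual play agrees with this hypothetical play until he is first overtaken, after which he cannot win. So he wins if his bid exceeds $P$, loses if it is below $P$, and pays $P$ whenever he wins. Bidding his value is optimal, and the auction is dominant.

The last bidder hears everything except the amount of the highest bid. When $n\geq3$, she has more than one live initial information set, so the auction is not sealed. \qed

\end{document}
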